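# A Short Proof of the Corrected Zhang–Chen Theorem on Fault Tolerant Cruise Control of High-speed Trains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Zhang and Chen on cooperative cruise control of high-speed trains with actuator faults and state constraints. All carriages are shown to obey error equations of one form, so that a single differential inequality covers the whole network. Two printed formulas are corrected to the form in which the original proof uses them. With a Hurwitz observer and an admissible initial state, the position and velocity constraints then hold for all time. The tracking errors converge to zero if the reference velocity is bounded or, more generally, grows more slowly than the observer error decays. The original statement omits a growth condition, and an example shows that one is needed. The original lower bounds on the control gains are relaxed to positivity.

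## 1. Introduction

Railway capacity increases when trains follow each other closely under cooperative control; see the survey of Wu et al. (2023). Such a controller must bring all trains to a common velocity profile. It must also keep their relative motion within safe limits, even when actuators fail.

Constraints of this kind have been treated from several directions. Verginis et al. (2017) applied the prescribed performance transformation of Bechlioulis and Rovithakis (2008) to vehicle platoons. Berger and Besselink (2024) used funnel control, and Trakas et al. (2026) added input limits. These works concern second-order vehicles and keep the errors within given bounds.

Zhang and Chen (2022), cited below as ZC, considered third-order carriages with unmeasured accelerations and faults. Their main theorem (ZC, Theorem 2) asserts both constraint satisfaction and asymptotic tracking. Its proof, the only earlier one known to the present author, uses five Lyapunov functions and three separate convergence arguments. It also takes for granted that solutions exist for all time, and that the observer corrections vanish although they contain the actual velocities.

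The present paper keeps the design of ZC and contributes three things.

1. Head carriages and other carriages are put into one error equation. One Gronwall estimate bounds the tracking errors and the velocities together, and gives convergence.
2. The Lyapunov analysis of the velocity constraint is replaced by a sign check at two points. This yields global existence and removes the gain thresholds of ZC.
3. The statement is repaired, since it is false as printed. A sign in the controller and a missing term in the observer are corrected. For convergence only, a growth condition is placed on the reference velocity, and every bounded velocity meets it. The proof in ZC tacitly relies on all three repairs.

The tools are classical. The observer is a linearization by output injection (Krener and Isidori, 1983). Skew-symmetric error equations and nonlinear damping are standard in backstepping (Krstić et al., 1995). Absorbing a decaying perturbation of linear growth is familiar from cascade theory (Panteley and Loría, 1998). The boundary argument on a maximal interval of existence is that of the platoon papers above. The error variables are those of ZC.

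Section 2 states the problem, Section 3 treats the observer, and Section 4 proves the main theorem. Section 5 justifies the repairs and is not used in the proof. Section 6 concludes.

## 2. Problem Formulation and Preliminaries

### 2.1 Modeling

Consider finitely many trains of arbitrary lengths. Number all their carriages $j=1,\dots,n$ from front to rear. Let $\mathbb C_h$ be the set of head carriages and $\mathbb C_o$ the set of the others. Write $j'\sim j$ when $j'$ and $j$ are neighbors in the same train.

Stack the positions, velocities, accelerations, inputs and faults as $x,v,w,u,f$. The model (6) of ZC reads

$$
\dot x=v,\qquad \dot v=w,\qquad \dot w=B(v)w+Cf+u,\qquad \dot f=Sf. \tag{1}
$$

Here $C$ and $S$ are constant and block diagonal, with blocks $C_j$ (a row) and $S_j$. The matrix $B(v)$ is the Jacobian of the map $D$ with components

$$
D_j(v)=\frac{b}{m_j}\sum_{j'\sim j}(v_{j'}-v_j)-(c_1+r_j)v_j-c_2v_j^2 . \tag{2}
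$$

Thus $B$ is tridiagonal, with the entries called $B^2,B^1,B^3$ in ZC. The constants are the mass $m_j$, the coupler damping $b$, the resistance coefficients $c_1,c_2$ and the actuator constant $r_j$. The proofs use only that $D$ is a polynomial map of degree at most two.

### 2.2 Preliminary Manipulation

By the chain rule, the third equation of (1) is

$$
\frac{d}{dt}\big[w-D(v)\big]=Cf+u. \tag{3}
$$

The index $0$ denotes the reference, which satisfies $\dot x_0=v_0$, $\dot v_0=w_0$, $\dot w_0=u_0$ with $u_0$ piecewise continuous on $[0,\infty)$. When a carriage $j$ is fixed, write $\Delta y=y_j-y_{j-1}$ for any quantity $y$, and drop $j$ from its control gains and error variables. Gains may differ between carriages.

The norm $|\cdot|$ is Euclidean. The letter $\kappa$ denotes positive constants that may depend on the parameters and the initial state, but not on time.

The following standard fact is used (Sontag, 1998, Theorem 54 and Proposition C.3.6). Let a vector field be smooth in the state on an open set $\mathcal O$ and affine in a piecewise continuous input. Then each initial state in $\mathcal O$ has a unique maximal solution on an interval $[0,T)$. If this solution stays in a compact subset of $\mathcal O$, then $T=\infty$.

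### 2.3 Objectives

Let $d_p$ and $d_s$ be the desired distances between carriages and between trains. For $j\in\mathbb C_h$ put $\tilde x=-\Delta x-d_s$ and $\tilde v=-\Delta v$. Given positive $\rho_1,\rho_2,\sigma_1,\sigma_2$, there are three requirements, with limits taken as $t\to\infty$.

- **R1.** For $j\in\mathbb C_o$: $\Delta x\to-d_p$ and $\Delta v\to0$.
- **R2.** For $j\in\mathbb C_h$: $-\rho_2<\tilde x(t)<\rho_1$ for all $t\ge0$, and $\tilde x\to0$.
- **R3.** For $j\in\mathbb C_h$: $-\sigma_2<\tilde v(t)<\sigma_1$ for all $t\ge0$, and $\tilde v\to0$.

For each head carriage choose $0<\ell_1<\min\{\sigma_2/\rho_1,\sigma_1/\rho_2\}$ and set

$$
\tilde q=\tilde v+\ell_1\tilde x,\qquad \varrho_1=\sigma_1-\ell_1\rho_2>0,\qquad \varrho_2=\sigma_2-\ell_1\rho_1>0.
$$

A state is called *admissible* if

$$
-\rho_2<\tilde x<\rho_1,\qquad -\varrho_2<\tilde q<\varrho_1\qquad\text{for all } j\in\mathbb C_h. \tag{4}
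$$

Since $\tilde v=\tilde q-\ell_1\tilde x$, an admissible state satisfies the inequalities in both R2 and R3.

## 3. Observer Design

Let $e_y=\hat y-y$ for $y\in\{x,v,w,f\}$. In vector form, the observer (13)–(14) of ZC is

$$
\begin{aligned}
\dot{\hat x}&=\hat v+\mu_1, & \mu_1&=-K_1e_x-e_v,\\
\dot{\hat v}&=\hat w+\mu_2, & \mu_2&=D(v)-D(\hat v)+K_2e_v,\\
\dot{\hat w}&=B(v)\hat w+C\hat f+u+\mu_3,\quad & \mu_3&=B(\hat v)(\hat w+\mu_2)-B(v)\hat w+K_3e_v,\\
\dot{\hat f}&=S\hat f+\mu_4, & \mu_4&=K_4e_v,
\end{aligned} \tag{5}
$$

where $K_i$ is block diagonal with blocks $k_{ji}$. The printed definition (15) of ZC omits the term $-r_jv_j$ from $D_j$. It is restored here because their proof differentiates $D$ to obtain $B$; see Example 5.2.

As in ZC, assume for every $j$ that

$$
k_{j1}>0\quad\text{and}\quad H_j=\begin{bmatrix}k_{j2}&1&0\\ k_{j3}&0&C_j\\ k_{j4}&0&S_j\end{bmatrix}\ \text{is Hurwitz}. \tag{6}
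$$

Fix $\lambda>0$ such that, for every $j$, $\lambda\le k_{j1}$ and $e^{\lambda t}e^{H_jt}$ is bounded for $t\ge0$.

**Theorem 1.** *Under (6), every solution of (1) and (5), with any input, satisfies on its interval of existence*

$$
|e_x|+|e_v|+|e_f|\le\kappa e^{-\lambda t},\qquad |e_w|+|\mu_1|+|\mu_2|\le\kappa e^{-\lambda t}(1+|v|). \tag{7}
$$

**Proof.** The third line of (5) says that

$$
\frac{d}{dt}\big[\hat w-D(\hat v)\big]=C\hat f+u+K_3e_v.
$$

Subtract (3) and put $\zeta=e_w-D(\hat v)+D(v)$. Together with the other lines of (5), this gives

$$
\dot e_x=-K_1e_x,\qquad \dot e_v=K_2e_v+\zeta,\qquad \dot\zeta=K_3e_v+Ce_f,\qquad \dot e_f=K_4e_v+Se_f .
$$

For carriage $j$ the last three equations have the matrix $H_j$. Hence $e_x,e_v,\zeta,e_f$ are all bounded by $\kappa e^{-\lambda t}$. Since $D$ is quadratic,

$$
|D(\hat v)-D(v)|\le\kappa|e_v|(1+|v|+|e_v|).
$$

The second bound in (7) now follows from the definitions of $\zeta$, $\mu_1$ and $\mu_2$. ∎

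## 4. Controller Design

Put $\eta=B(v)\hat w+C\hat f+\mu_3$, so that $\dot{\hat w}=\eta+u$. For the reference, set $\hat w_0=w_0$ and $e_{w0}=0$.

For $j\in\mathbb C_o$, let $\bar l=l_1+1$ and

$$
\begin{gathered}
z_1=\Delta\hat x+d_p,\qquad z_2=\Delta\hat v+\bar l z_1,\qquad z_3=\hat w_j-\alpha_2,\\
\alpha_2=\hat w_{j-1}-\bar l\,\Delta\hat v-z_1-(l_2+1+\bar l^2)z_2 .
\end{gathered} \tag{8}
$$

The controller is

$$
u_j=-\eta_j+\dot\alpha_2-z_2-l_3z_3. \tag{9}
$$

These are formulas (21)–(25) of ZC, with the constant partial derivatives $-\bar l,\bar l,1$ of their $\alpha_1$ inserted.

For $j\in\mathbb C_h$, let

$$
\phi(\tilde x)=\ln\frac{\rho_1(\rho_2+\tilde x)}{\rho_2(\rho_1-\tilde x)},\qquad \Phi=\phi'=\frac1{\rho_2+\tilde x}+\frac1{\rho_1-\tilde x}.
$$

Define $\psi(\tilde q)$ and $\Psi=\psi'$ in the same way with $\varrho_1,\varrho_2$. Both $\phi$ and $\psi$ vanish at $0$ and increase from $-\infty$ to $+\infty$ on their intervals in (4). Set

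$$
\begin{aligned}
\beta_1(\tilde x,\tilde v)&=-\phi\Phi-\ell_2\tilde q-\ell_3\psi\Psi, & h&=-\frac{\partial\beta_1}{\partial\tilde v}=\ell_2+\ell_3(\psi\Psi)',\\
\beta_2&=\tilde{\hat w}+\ell_1\tilde v-\beta_1, & \tilde{\hat w}&=-\Delta\hat w .
\end{aligned} \tag{10}
$$

The controller is

$$
u_j=-\eta_j+\dot{\hat w}_{j-1}+(\ell_1+h)\tilde{\hat w}-\frac{\partial\beta_1}{\partial\tilde x}\tilde v+\tilde q+(\ell_1^2+h^2+\ell_4)\beta_2 . \tag{11}
$$

This is (29) of ZC with $+\ell_4\beta_2$ in place of the printed $-\ell_4\beta_2$. The plus sign is the one that produces the term $-\ell_4\beta_2^2$ in their Lyapunov estimates; see Example 5.1.

The time derivatives in (9) and (11) are evaluated from (5) and $\dot w_0=u_0$. The only input they contain is $u_{j-1}$, so the inputs are determined successively from front to rear. The closed loop of plant, observer and reference is therefore affine in $u_0$ and smooth on the open set $\mathcal O$ of admissible states.

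**Theorem 2.** *Consider the system (1), the observer (5) satisfying (6), and the controllers (9) and (11). Let all gains $l_1,l_2,l_3,\ell_1,\dots,\ell_4$ be positive, with $\ell_1<\min\{\sigma_2/\rho_1,\sigma_1/\rho_2\}$. Let the initial state satisfy (4).*

*(a) The solution exists and satisfies (4) for all $t\ge0$. In particular, the inequalities in R2 and R3 hold.*

*(b) If $e^{-\lambda t}v_0(t)\to0$, for instance if $v_0$ is bounded, then R1, R2 and R3 hold.*

**Proof.** Let $[0,T)$ be the maximal interval of existence in $\mathcal O$. On this interval (4) holds by definition.

*Step 1: one error equation.* For $j\in\mathbb C_o$, take $z=(z_1,z_2,z_3)$ from (8). For $j\in\mathbb C_h$, take $z=(\phi(\tilde x),\tilde q,\beta_2)$ and put $d=\Delta e_w$. Then every carriage satisfies

$$
\dot z=\begin{bmatrix}-a_1&g&0\\ -g&-a_2&1\\ 0&-1&-a_3\end{bmatrix}z+\delta \tag{12}
$$

with the following coefficients, where the quotients are extended continuously at $0$.

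| | $j\in\mathbb C_o$ | $j\in\mathbb C_h$ |
|---|---|---|
| $g$ | $1$ | $\Phi$ |
| $a_1$ | $\bar l$ | $\ell_1\tilde x\Phi/\phi$ |
| $a_2$ | $l_2+1+\bar l^2$ | $\ell_2+\ell_3\psi\Psi/\tilde q$ |
| $a_3$ | $l_3$ | $\ell_1^2+h^2+\ell_4$ |
| $\delta$ | $(\Delta\mu_1,\ \Delta\mu_2+\bar l\Delta\mu_1,\ 0)$ | $(0,\ d,\ (\ell_1+h)d)$ |

For $j\in\mathbb C_o$, the first two rows follow by differentiating $z_1$ and $z_2$ along (5), and the third row is (9). For $j\in\mathbb C_h$, one has $\dot{\tilde v}=\tilde{\hat w}+d$, so (10) and (11) give the three rows:

$$
\begin{aligned}
\dot\phi&=\Phi\,(\tilde q-\ell_1\tilde x),\\
\dot{\tilde q}&=\beta_1+\beta_2+d,\\
\dot\beta_2&=-\Delta\dot{\hat w}+(\ell_1+h)(\tilde{\hat w}+d)-\frac{\partial\beta_1}{\partial\tilde x}\tilde v=-\tilde q-a_3\beta_2+(\ell_1+h)d .
\end{aligned} \tag{13}
$$

All the $a_i$ are bounded below by one constant $p>0$. Indeed, $\psi\Psi/\tilde q>0$. The function $\tilde x\Phi/\phi$ is positive and continuous, and it tends to $+\infty$ at both ends of its interval, where $\Phi$ has a pole and $\phi$ is only logarithmic.

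For a head carriage, $(\ell_1+h)^2\le2a_3$. Hence (7) gives, for every carriage and $i=1,2,3$,

$$
\delta_i^2/a_i\le\kappa e^{-2\lambda t}(1+|v|^2). \tag{14}
$$

*Step 2: one estimate.* Let $W$ be the sum of $|z|^2$ over all carriages. For $j\in\mathbb C_h$, the difference $\Delta v$ is bounded because of (4). For $j\in\mathbb C_o$,

$$
\Delta x+d_p=z_1-\Delta e_x,\qquad \Delta v=z_2-\bar lz_1-\Delta e_v . \tag{15}
$$

Adding the differences $\Delta v$ along the track, starting from $v_0$, gives

$$
|v|^2\le\kappa(1+v_0^2+W). \tag{16}
$$

The off-diagonal part of the matrix in (12) is skew-symmetric. Therefore

$$
\frac{d}{dt}|z|^2=\sum_{i=1}^3\big(-2a_iz_i^2+2z_i\delta_i\big)\le\sum_{i=1}^3\big(-a_iz_i^2+\delta_i^2/a_i\big).
$$

Summing over the carriages and using (14) and (16),

$$
\dot W\le-pW+\kappa e^{-2\lambda t}(1+v_0^2+W).
$$

Since $e^{-2\lambda t}$ is integrable, Gronwall's inequality yields

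$$
W(t)\le\kappa e^{-pt}+\kappa\int_0^te^{-p(t-s)}e^{-2\lambda s}\big(1+v_0(s)^2\big)\,ds,\qquad 0\le t<T. \tag{17}
$$

*Step 3: proof of (a).* Suppose that $T<\infty$. By (17), $W$ is bounded on $[0,T)$. So are $v$ and all estimation errors, by (16) and (7). For each head carriage $\phi(\tilde x)$ is bounded, so $\tilde x$ stays in a compact subinterval of $(-\rho_2,\rho_1)$. By (13), there is then a constant $L$ with

$$
\big|\dot{\tilde q}+\ell_3\psi\Psi\big|=\big|\beta_2+d-\phi\Phi-\ell_2\tilde q\big|\le L .
$$

The product $\psi\Psi$ tends to $-\infty$ at $-\varrho_2$ and to $+\infty$ at $\varrho_1$. Choose $-\varrho_2<q_-<\tilde q(0)<q_+<\varrho_1$ such that $\ell_3\psi\Psi<-L$ at $q_-$ and $\ell_3\psi\Psi>L$ at $q_+$. Then $\dot{\tilde q}>0$ whenever $\tilde q=q_-$, and $\dot{\tilde q}<0$ whenever $\tilde q=q_+$. Hence $\tilde q$ stays in $[q_-,q_+]$.

By (8) and (10), every $\Delta\hat w$ is now bounded, and hence so is $\hat w$. On the finite interval $[0,T)$, the reference, $x$ and $f$ are bounded too. Since the estimation errors are bounded, the whole state stays in a compact subset of $\mathcal O$. This contradicts $T<\infty$.

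*Step 4: proof of (b).* If $e^{-\lambda t}v_0\to0$, the integral in (17) is the convolution of $e^{-pt}$ with a continuous function tending to zero. Thus $W\to0$. For $j\in\mathbb C_o$, (15) and (7) give R1. For $j\in\mathbb C_h$, one gets $\phi(\tilde x)\to0$ and $\tilde q\to0$. Hence $\tilde x\to0$ and $\tilde v=\tilde q-\ell_1\tilde x\to0$. Together with (a), this gives R2 and R3. ∎

**Remark 4.1.** ZC also require $\ell_2>2$, $\ell_3>2+\ell_2^2/2$ and $\ell_4>1/2$, so Theorem 2 covers all their gains and initial states. These thresholds come from their function $V_{e2}$, which Step 3 makes unnecessary. Up to a factor of two and the inclusion of the first train's head, $W$ is the sum of their $V_{c3}$ and $V_{e1}$.

**Remark 4.2.** The proof also covers the printed sign of $\ell_4$ whenever $\ell_4<\ell_1^2+\inf h^2$, the infimum being over $(-\varrho_2,\varrho_1)$. In that case $a_3=\ell_1^2+h^2-\ell_4$ is at least a fixed positive multiple of $\ell_1^2+h^2$. This is all that Step 1 needs.

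## 5. Numerical Examples

Each example below accounts for one repair and can be checked by hand.

**Example 5.1 (the printed sign can violate R2).** Take one train with exact initial estimates, so that $d\equiv0$. Choose $\ell_1,\ell_2,\ell_3$ as ZC require. With the printed sign, (13) holds with $a_3=\ell_1^2+h^2-\ell_4$.

Since $h(0)=\ell_2+\ell_3\Psi(0)^2>2$, there is a small $x_*>0$ such that $x_*$ and $q_*=\ell_1x_*$ satisfy (4) and $h(q_*)>2$. Put

$$
\beta_*=-\beta_1(x_*,0)>0,\qquad \ell_4=\ell_1^2+h(q_*)^2+q_*/\beta_* .
$$

Then $\ell_4>1/2$, and $(\tilde x,\tilde q,\beta_2)=(x_*,q_*,\beta_*)$ is an equilibrium of (13). The spacing error remains $x_*\ne0$ forever.

**Example 5.2 (the printed observer can fail to converge).** Omitting $-r_jv_j$ from $D_j$ in $\mu_2$ amounts to replacing $k_{j2}$ by $k_{j2}-r_j$ in (5). Theorems 1 and 2 therefore apply to the printed observer if (6) is imposed on the shifted matrix. The shift adds $r_js\det(sI-S_j)$ to the characteristic polynomial of $H_j$.

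The simulation data of ZC are $r_j=50$, $\det(sI-S_j)=s(s^2+1)$ and $\det(sI-H_j)=(s+3)^5$. The shifted polynomial is

$$
s^5+65s^4+90s^3+320s^2+405s+243 .
$$

Its fourth Hurwitz determinant is $5530\cdot107730-26082^2<0$. So for these data the printed observer has errors that do not tend to zero.

**Example 5.3 (a growth condition is needed).** Use the corrected design for one train, with $c_2>0$, $S_j=0$, $C_j=1$, $k_{j1}=1$ and $(k_{j2},k_{j3},k_{j4})=(-6,-11,-6)$. The eigenvalues of $H_j$ are $-1,-2,-3$, so one may take $\lambda=1$. Choose $v_0=e^t$ and the error solution $(e_{vj},\zeta_j,e_{fj})=(1,5,6)e^{-t}$.

Suppose that R2 and R3 hold. Then $\tilde q\to0$, $\beta_1\to0$, $h\to h(0)>0$ and $v_1=e^t+o(1)$. Consequently

$$
d=\zeta_1+D_1(\hat v)-D_1(v)\to-2c_2 .
$$

By the last line of (13), $\beta_2$ also tends to a negative limit. Hence so does $\dot{\tilde q}=\beta_1+\beta_2+d$, contradicting $\tilde q\to0$. The hypothesis in Theorem 2(b) therefore cannot be dropped, or even weakened to boundedness of $e^{-\lambda t}v_0$.

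## 6. Conclusion

After two printed formulas are corrected, the theorem of Zhang and Chen follows from one error equation, one Gronwall estimate and a sign check. With a Hurwitz observer and an admissible initial state, the constraints hold for every reference. Tracking holds when $e^{-\lambda t}v_0\to0$, which includes every bounded velocity profile. The original gain thresholds are not needed.
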